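\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,array}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mr}{minrank}
\DeclareMathOperator{\df}{def}

\title{A Lossless Field-Independent Conversion of Groupcast Index Coding Problems to Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaddi and Rajan construct groupcast index codes over every field by first converting the groupcast problem into a single unicast problem. Their conversion can raise the optimal length from $2$ to the number $K$ of messages. Maleki, Cadambe and Jafar gave a lossless conversion, whose side-information graph is directed. We show that undirected graphs and three transmissions suffice. From a groupcast problem and an integer $\ell$ we build, in polynomial time, one undirected graph with the following property. Over every field and at every block length, the groupcast problem has a linear code of rate $\ell$ if and only if the graph has a linear code of rate $3$. The same holds for rates approached in the limit, and $3$ cannot be replaced by $2$. A union of these graphs has minrank exactly $3K-1$ more than the groupcast problem over every field, and a nonzero offset is unavoidable. The construction also shows that it is undecidable whether the optimal linear rate of an undirected graph equals $3$. Finally, we give a directed conversion of linear size that preserves the optimal length up to a known offset, both for vector linear codes and for the nonlinear broadcast rate.
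\end{abstract}

\section{Introduction}
\label{sec1}
In an index coding problem (ICP) \cite{BK}, a transmitter holds messages $x_1,\ldots,x_K$ and broadcasts to $m$ receivers. Receiver $r$ wants the message $x_{w(r)}$ and already has the messages indexed by a set $\cK_r\subseteq[1:K]\setminus\{w(r)\}$, its \textit{side-information}. The aim is to satisfy all the receivers with a short broadcast. A receiver with several demands is split into several receivers, and unwanted messages are dropped. Thus $m\geq K$. A general problem $\cH$ of this kind is called a \textit{groupcast} problem.

Let the messages be column vectors in $\F^t$, where $\F$ is a field and $t$ is the \textit{block length}. A linear code of length $N$, or rate $N/t$, broadcasts $\sum_kV_kx_k$, where each $V_k$ is an $N\times t$ matrix. All receivers can decode exactly when there are $t\times N$ matrices $U_r$ with
\begin{equation}
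\label{code}
U_rV_{w(r)}=I,\qquad U_rV_k=0\ \text{ for }k\notin\cK_r\cup\{w(r)\}.
\end{equation}
Let $N_{\F,t}(\cH)$ be the least possible length. The scalar optimum $N_{\F,1}(\cH)$ is $\mr_\F(\cH)$ \cite{BBJK,DSC}. The optimal linear rate is
\[
\lambda_\F(\cH)=\inf_t N_{\F,t}(\cH)/t .
\]
The \textit{broadcast rate} $\beta(\cH)$ is the infimum of $\log_qM$ over all codes, linear or not, with $M$ codewords and a message alphabet of any size $q\geq2$.

A problem is \textit{single unicast} if each message has exactly one receiver. It is then described by its side-information graph, which has an edge from $u$ to $v$ when the receiver of $u$ knows $v$. The graph is \textit{undirected} if this relation is symmetric. For undirected graphs, $\lambda_\F$ is also called the fractional Haemers bound \cite{BC}.

Vaddi and Rajan \cite{VR} gave a code construction for groupcast problems that works over every field. Its groupcast step is \cite[Theorem 4]{VR}. All the receivers of a message are replaced by one receiver, who knows the intersection of their side-information. Every code for the resulting single unicast problem serves the groupcast problem. The converse fails: in Example \ref{expairs} the optimal length rises from $2$ to $K$. The remaining steps of their construction delete minrank-non-critical edges, contract cliques and look for cycles.

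The closest earlier result to ours is that of Maleki, Cadambe and Jafar \cite[Theorem 2]{MCJ}. They attach to each groupcast problem a unicast problem with auxiliary messages. A rate tuple is linearly achievable in the first if and only if a corresponding tuple is linearly achievable in the second. They also relate the two problems under general codes. For networks, the passage from multiple multicast to multiple unicast is due to Dougherty and Zeger \cite{DZ}, and Wong \textit{et al.} \cite{WLE} extended it to capacity regions. All these constructions use directed edges. In an undirected graph, a receiver cannot be given a message without its own message being given away in return.

Peeters \cite{Pee} proved that deciding whether an undirected graph has minrank at most $3$ is NP-hard, by a reduction from $3$-colouring. For one fixed finite field and one fixed block length, a conversion to undirected graphs therefore follows from the theory of NP-completeness. The graph obtained in that way depends on the field and the block length, and it says nothing about $\lambda_\F$. We know of no earlier lossless conversion to undirected graphs that is independent of the field.

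Our method is to encode matrix equations by incidences in a plane, an idea that goes back to von Staudt. Equations have been encoded in networks by Dougherty \textit{et al.} \cite{DFZ} and in multilinear matroids by K\"uhne \textit{et al.} \cite{KPY}. El Rouayheb \textit{et al.} \cite{ESG} reduce networks and matroids to groupcast problems. Harris \cite{Har} proved a universality theorem for quantum $3$-colourings, which concerns Hermitian projections over $\mathbb{C}$. We need arbitrary idempotents over arbitrary fields. Two steps of our proof have algebraic precedents. The splitting of a code into a direct part and a transposed part follows the pattern of the theorem of Jacobson and Rickart on Jordan homomorphisms \cite{JR}. The exclusion of clique cover solutions is a Kochen--Specker argument with integer matrices, as in Ben-Zvi \textit{et al.} \cite{BMR}.

\subsection{Contributions}
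\begin{itemize}
\item Our main result, Theorem \ref{thmmain}, turns the one-way conversion of \cite{VR} into an equivalence for linear codes. Unlike the equivalence of \cite{MCJ}, it produces an undirected graph, and the target rate is always $3$. One graph serves all fields and all block lengths. We also obtain an undirected graph $G$ with
\[
\mr_\F(G)=\mr_\F(\cH)+3K-1
\]
for every field $\F$.
\item We show that the rate $3$ is the least possible, and that no conversion preserves the minrank over all fields without an offset (Lemma \ref{lemsharp}).
\item We give a directed graph on $2m-K$ vertices whose optimal rate exceeds that of $\cH$ by exactly $m-K$. This holds for linear codes over every field and at every block length, and for the broadcast rate (Theorem \ref{thmdir}).
\item Vaddi and Rajan ask when their clique contraction preserves the minrank. We show that this question, for only four cliques, contains the solvability of arbitrary polynomial equations. We also show that $\lambda_\F(G)=3$ is undecidable for undirected graphs (Corollaries \ref{corcrit} and \ref{corund}).
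\end{itemize}

Section \ref{sec2} encodes matrix equations in undirected graphs. Section \ref{sec3} applies this to groupcast problems, and Section \ref{sec4} concludes. The Appendix treats nonlinear codes.

\section{Properties of linear codes on undirected side-information graphs}
\label{sec2}
We begin with two general lemmas. The first says that a code with errors of small rank can be repaired cheaply.

\begin{lemma}
\label{lemrepair}
Let $U_r$ and $V_k$ be any $t\times N$ and $N\times t$ matrices. For $k\notin\cK_r$, put $D_{rk}=U_rV_k-I$ if $k=w(r)$, and $D_{rk}=U_rV_k$ otherwise. Then
\[
N_{\F,t}(\cH)\leq N+\sum_r\sum_{k\notin\cK_r}\rk D_{rk}.
\]
\end{lemma}
\begin{proof}
Broadcast $\sum_kV_kx_k$. For each pair $(r,k)$, also broadcast $\rk D_{rk}$ linear forms that determine $D_{rk}x_k$. Receiver $r$ applies $U_r$ to the first part and removes the messages it knows. It is left with $x_{w(r)}+\sum_{k\notin\cK_r}D_{rk}x_k$, and the second part gives the sum.
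\end{proof}

Two distinct vertices of an undirected side-information graph are said to \textit{conflict} if they are not adjacent. A \textit{frame} is a set of three pairwise conflicting vertices.

\begin{lemma}
\label{lemidem}
Take a linear code of length $N$ for an undirected graph, and put $P_v=V_vU_v$ for each vertex $v$.
\begin{enumerate}
\item Each $P_v$ is an idempotent of rank $t$. If $u$ and $v$ conflict, then $P_uP_v=P_vP_u=0$.
\item If $\{u,v,v'\}$ is a frame, then $N\geq3t$ and $I-P_u-P_v-P_{v'}$ has rank $N-3t$.
\item For all $u,v$, the matrices $P_uP_vP_u-P_u$ and $P_vP_uP_v-P_v$ have the same rank.
\item The matrices $P_v^\T$ also arise from a code of length $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from \eqref{code}. Hence the sum over a frame is an idempotent of rank $3t$, which gives part 2.

For part 3, put $Y=U_uV_v$ and $Z=U_vV_u$. The two matrices are $V_u(YZ-I)U_u$ and $V_v(ZY-I)U_v$. Their ranks are those of the $t\times t$ matrices $YZ-I$ and $ZY-I$. These ranks agree, because $Z$ maps the first kernel bijectively onto the second.

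For part 4, replace $(U_v,V_v)$ by $(V_v^\T,U_v^\T)$. Since the graph is undirected, \eqref{code} still holds.
\end{proof}

\begin{definition}
\label{defsys}
A \textit{system} $\cS$ consists of a finite set of symbols, including $0$ and $1$, and a finite list of equations
\[
c=d+ab,
\]
where $a,b,c,d$ are symbols, not necessarily distinct. The list always contains the \textit{trivial equations} $a=0+a\cdot1$ and $a=0+1\cdot a$ for each symbol $a$.

An \textit{assignment} gives each symbol $a$ a $t\times t$ matrix $M_a$ over $\F$, with $M_0=0$ and $M_1=I$. Its \textit{defect} is the largest rank of $M_c-M_d-M_aM_b$ over all the equations. Let $\df_{\F,t}(\cS)$ be the least defect of an assignment. An assignment of defect zero is a \textit{solution}.
\end{definition}

The following steps turn a system into an undirected graph $G_\cS$. In this section, $(i,j,k)$ ranges over all six orderings of $\{1,2,3\}$.

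\medskip
\noindent{\bf Construction A}

\noindent{\it Step 1:} Take vertices $E_1,E_2,E_3$. For each symbol $a\neq0$ and each ordering, take two new vertices $R_{ij}(a)$ and $C_{ij}(a)$. Put $R_{ij}(0)=E_i$ and $C_{ij}(0)=E_j$. For every symbol $a$ and every ordering, make
\[
\{R_{ij}(a),\,C_{ij}(a),\,E_k\}
\]
a frame, and let $C_{ij}(a)$ conflict with $C_{ik}(a)$. In particular, $\{E_1,E_2,E_3\}$ is a frame.

\noindent{\it Step 2:} For each equation $c=d+ab$ and each ordering, take two new vertices $A$ and $B$. Let them conflict with each other, and make
\[
\{A,\,C_{ij}(a),\,C_{ik}(d)\},\qquad\{B,\,R_{ik}(c),\,R_{jk}(b)\}
\]
frames.

\noindent{\it Step 3:} Repeat Steps 1 and 2 on new, primed vertices, for the system that has only the symbols $0,1$ and the trivial equations. Identify $E_1'$ with $C_{21}(1)$. Let the vertex $Q=R'_{12}(1)$ conflict with $R_{12}(1)$.

\noindent{\it Step 4:} Join by an undirected edge every two vertices that have not been made to conflict.
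\medskip

If $\cS$ has $n$ equations, then $G_\cS$ has $O(n)$ vertices. The construction does not involve a field or a block length.

\begin{lemma}
\label{lemcliques}
Adding the edge $\{Q,R_{12}(1)\}$ to $G_\cS$ gives a graph whose vertices are covered by three cliques. Moreover, $\mr_\F(G_\cS)\in\{3,4\}$ for every field $\F$.
\end{lemma}
\begin{proof}
In both copies, give colour $i$ to $E_i$ and $R_{ij}(a)$, and colour $j$ to $C_{ij}(a)$. Give the vertices $A$ and $B$ of the ordering $(i,j,k)$ the colours $i$ and $k$, respectively. The two identified vertices both have colour $1$. The only conflict within a colour is that of $Q$ with $R_{12}(1)$, which proves the first claim.

Making $\{Q\}$ a fourth clique gives a clique cover of $G_\cS$. Sending the sum of each clique is a code of length $4$. The lower bound follows from Lemma \ref{lemidem}.
\end{proof}

\begin{lemma}
\label{lemcomplete}
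If $\cS$ has $n$ equations, then
\[
N_{\F,t}(G_\cS)\leq3t+6n\df_{\F,t}(\cS).
\]
\end{lemma}
\begin{proof}
Take an assignment of least defect. Let $e_i$ be the $3t\times t$ matrix whose $i$th block is $I$ and whose other blocks are zero. Give the unprimed vertices the following matrices.
\[
\begin{array}{c|c|c}
v&V_v&U_v\\ \hline
E_i&e_i&e_i^\T\\
R_{ij}(a)&e_i&e_i^\T-M_ae_j^\T\\
C_{ij}(a)&e_j+e_iM_a&e_j^\T\\
A&e_i&e_i^\T-M_ae_j^\T-M_de_k^\T\\
B&e_k+e_iM_c+e_jM_b&e_k^\T
\end{array}
\]
Direct multiplication gives $U_vV_v=I$. For the conflicts of Steps 1 and 2, all the products required to vanish by \eqref{code} do vanish, except possibly
\[
U_AV_B=M_c-M_d-M_aM_b .
\]

For the primed vertices, start from the same table, and replace $(U_v,V_v)$ by $(U_vJ,JV_v)$, where
\[
J=\begin{pmatrix}I&0&0\\ I&-I&0\\ 0&0&I\end{pmatrix},\qquad J^2=I.
\]
The trivial equations hold exactly, so all conditions within the primed copy are met. The vertex $E_1'$ receives $V=e_1+e_2$ and $U=e_1^\T$, which agrees with $C_{21}(1)$. The vertex $Q$ receives $V=e_1+e_2$ and $U=e_2^\T$. These are the matrices of $C_{12}(1)$, so the conflict of $Q$ with $R_{12}(1)$ is respected.

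Thus at most $6n$ conditions fail, each by a matrix of rank at most the defect. Now apply Lemma \ref{lemrepair}.
\end{proof}

We next recover an assignment from an arbitrary linear code. Fix a code for $G_\cS$ of length $3t+s$. We use the name of each vertex for its idempotent in Lemma \ref{lemidem}.

Write $Y\approx Z$ if $\rk(Y-Z)$ is at most an absolute constant times $s$. This relation is preserved by a bounded number of additions, multiplications, transpositions and substitutions, and each derivation below has bounded length. \textit{When $s=0$, the relation $\approx$ is equality.} Define
\begin{gather*}
X_{ij}(a)=C_{ij}(a)-E_j,\\
f_{ij}(a)=E_iX_{ij}(a)E_j,\qquad g_{ji}(a)=E_jX_{ij}(a)E_i .
\end{gather*}
Then $X_{ij}(0)=0$ and $E_kX_{ij}(a)=X_{ij}(a)E_k=0$. The frames give $E_1+E_2+E_3\approx I$ and
\begin{align}
R_{ij}(a)&\approx E_i-X_{ij}(a),\label{eqR}\\
A&\approx E_i-X_{ij}(a)-X_{ik}(d),\label{eqA}\\
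B&\approx E_k+X_{ik}(c)+X_{jk}(b).\label{eqB}
\end{align}
The vertices $C_{ij}(a)$ and $C_{ik}(a)$ conflict. So do $R_{ik}(1)$ and $R_{jk}(1)$, by Step 2 for the equation $1=0+1\cdot1$. Expanding the two products gives
\begin{equation}
\label{eqXX}
X_{ij}(a)X_{ik}(a)=0,\qquad X_{ik}(1)X_{jk}(1)\approx0 .
\end{equation}

\begin{lemma}
\label{lemoff}
For every symbol $a$ and every ordering,
\begin{align}
E_iR_{ik}(a)E_i&\approx E_i,\label{eqlink}\\
X_{ik}(a)&\approx f_{ik}(a)+g_{ki}(a).\label{eqoff}
\end{align}
The same holds in the primed copy.
\end{lemma}
\begin{proof}
Put $x=X_{ij}(a)$, $y=X_{jk}(1)$ and $z=X_{ik}(a)$. By \eqref{eqXX} for the orderings $(i,j,k)$ and $(i,k,j)$, we have $xz=zx=0$.

For the equation $a=0+a\cdot1$, relations \eqref{eqA} and \eqref{eqB} read $A\approx E_i-x$ and $B\approx E_k+z+y$. Hence $AB=BA=0$ gives
\[
E_iz\approx xy,\qquad zE_i\approx yx .
\]
It follows that
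\[
E_izE_i\approx xyE_i=0,\qquad zE_iz\approx yxz=0 .
\]
Put $R=R_{ik}(a)\approx E_i-z$. The first relation proves \eqref{eqlink}. Part 3 of Lemma \ref{lemidem} then gives $R\approx RE_iR$, that is,
\[
E_i-z\approx E_i-E_iz-zE_i+zE_iz .
\]
Therefore $z\approx E_iz+zE_i$. Finally, $E_izE_i\approx0$ and $zE_j=E_jz=0$. So $E_iz\approx E_izE_k$ and $zE_i\approx E_kzE_i$, which proves \eqref{eqoff}. Only Steps 1 and 2 were used, so the proof applies to the primed copy.
\end{proof}

From now on, write $f_{ij}=f_{ij}(1)$ and $g_{ij}=g_{ij}(1)$. Put
\[
\varphi(a)=f_{12}(a)f_{21},\qquad\psi(a)=\big(g_{12}\,g_{21}(a)\big)^\T .
\]

\begin{lemma}
\label{lemhom}
For every equation $c=d+ab$ and every ordering,
\begin{align}
f_{ik}(c)&\approx f_{ik}(d)+f_{ij}(a)f_{jk}(b),\label{eqf}\\
g_{ki}(c)&\approx g_{ki}(d)+g_{kj}(b)g_{ji}(a).\label{eqg}
\end{align}
Moreover, $\varphi(c)\approx\varphi(d)+\varphi(a)\varphi(b)$, and the same holds for $\psi$.
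\end{lemma}
\begin{proof}
By \eqref{eqA}, \eqref{eqB} and \eqref{eqoff},
\begin{align*}
E_iA&\approx E_i-f_{ij}(a)-f_{ik}(d),\\
BE_k&\approx E_k+f_{ik}(c)+f_{jk}(b).
\end{align*}
The product of the left sides is zero. In the product of the right sides, every term whose inner indices differ vanishes. The three remaining terms give \eqref{eqf}.

Applying \eqref{eqf} to the trivial equations, we get
\begin{align*}
f_{12}(a)f_{21}f_{12}(b)&\approx f_{12}(a)f_{21}f_{13}f_{32}(b)\\
&\approx f_{12}(a)f_{23}f_{32}(b)\approx f_{13}(a)f_{32}(b).
\end{align*}
By \eqref{eqf} for $c=d+ab$, the last product is $\approx f_{12}(c)-f_{12}(d)$. Multiplying on the right by $f_{21}$ proves the claim for $\varphi$.

Passing to the transposed code of Lemma \ref{lemidem} replaces $f_{ij}(a)$ by $g_{ji}(a)^\T$, and $\varphi$ by $\psi$. This proves the other two claims.
\end{proof}

Both $\varphi$ and $\psi$ respect the equations, but nothing so far prevents both from being zero. Step 3 of the construction forces them to fill $t$ dimensions together.

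\begin{lemma}
\label{lemfill}
Let $\pi=f_{12}f_{21}$ and $\pi'=g_{12}g_{21}$. Then $\pi\pi'\approx0$ and $\pi+\pi'\approx E_1$. Consequently,
\[
|\rk\pi+\rk\pi'-t|=O(s).
\]
\end{lemma}
\begin{proof}
Lemma \ref{lemhom} gives $f_{ik}\approx f_{ij}f_{jk}$ and $g_{ik}\approx g_{ij}g_{jk}$. Relations \eqref{eqXX} and \eqref{eqoff} give $g_{ji}f_{ik}\approx0$ and $f_{ik}g_{kj}\approx0$. Hence
\[
f_{21}g_{12}\approx f_{21}g_{13}g_{32}\approx0,\quad
g_{21}f_{12}\approx g_{21}f_{13}f_{32}\approx0 .
\]
Thus $\pi g_{12}\approx0$, $\pi'f_{12}\approx0$ and $\pi\pi'\approx0$. Also,
\[
\pi f_{12}\approx f_{12}f_{21}f_{13}f_{32}\approx f_{12}f_{23}f_{32}\approx f_{13}f_{32}\approx f_{12},
\]
and $\pi'g_{12}\approx g_{12}$ in the same way.

Put $\rho=E_1-\pi-\pi'$. Then $\rho=\rho E_1$, and we have shown that $\rho f_{12}\approx0$ and $\rho g_{12}\approx0$. Write $S=C_{21}(1)$ and $R=R_{12}(1)$. By \eqref{eqR} and \eqref{eqoff},
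\[
\rho S\approx\rho+\rho g_{12}\approx\rho,\qquad
\rho R\approx\rho-\rho f_{12}\approx\rho .
\]
Since $S=E_1'$, relation \eqref{eqlink} in the primed copy gives $SQS\approx S$. The conflict added in Step 3 gives $RQ=0$. Therefore
\[
\rho\approx\rho S\approx\rho SQS\approx\rho QS\approx\rho RQS=0 .
\]

It follows that $\rk\pi+\rk\pi'\geq t-O(s)$. Both $\pi$ and $\pi'$ act on the $t$-dimensional image of $E_1$ and vanish on its kernel. Sylvester's inequality on this image gives
\[
\rk\pi+\rk\pi'\leq t+\rk(\pi\pi')\leq t+O(s).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thmsys}
There is an absolute constant $\kappa$ such that, for every system $\cS$ with $n$ equations, every field $\F$ and every $t$,
\[
\frac1\kappa\df_{\F,t}(\cS)\leq N_{\F,t}(G_\cS)-3t\leq6n\df_{\F,t}(\cS).
\]
In particular, $N_{\F,t}(G_\cS)=3t$ if and only if $\cS$ has a solution in $t\times t$ matrices over $\F$.
\end{theorem}
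\begin{proof}
The upper bound is Lemma \ref{lemcomplete}. For the lower bound, take a code of length $3t+s$ and keep the notation above. We have $\varphi(1)=\pi$. By Lemma \ref{lemhom} for the trivial equations, $\varphi(a)\pi\approx\varphi(a)$ for all $a$. In particular, $\pi^2\approx\pi$.

Let $t_1=\rk\pi$. Factor $\pi=\Gamma\Delta$, where $\Gamma$ has $t_1$ independent columns and $\Delta$ has $t_1$ independent rows. Since $\Gamma(\Delta\Gamma-I)\Delta=\pi^2-\pi$, we have $\Delta\Gamma\approx I$. Consider the $t_1\times t_1$ matrices $M'_a=\Delta\varphi(a)\Gamma$. They satisfy $M'_0=0$ and $M'_1=(\Delta\Gamma)^2\approx I$. For each equation,
\[
M'_aM'_b=\Delta\varphi(a)\pi\varphi(b)\Gamma\approx\Delta\varphi(a)\varphi(b)\Gamma\approx M'_c-M'_d .
\]
The same argument for $\psi$ gives matrices $M''_a$ of size $t_2=\rk\pi'$. Either size may be zero.

Take the direct sums $M'_a\oplus M''_a$. By Lemma \ref{lemfill}, their size differs from $t$ by $O(s)$. Bring them to size $t$ by padding with zeros or by deleting the last rows and columns. Then replace the matrix of the symbol $1$ by $I$. These operations add $O(s)$ to the rank of the error in each equation. The result is an assignment of defect $O(s)$.
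\end{proof}

Any finite list of equations between noncommutative polynomials with integer coefficients can be written as a system. One adds a symbol for each intermediate sum and product, and a symbol $\nu$ for $-1$ with the equation $0=\nu+1\cdot1$. The least defect of this system and the least possible maximum rank of the errors in the original equations bound each other up to factors that depend only on the list.

\begin{example}
Let $G$ be the graph of the Weyl equation $ab-ba=1$, which was used for matroids in \cite{KPY}. Taking traces shows that a $t\times t$ solution requires $t=0$ in $\F$. Now let $a$ be differentiation and $b$ be multiplication by the variable, on polynomials of degree less than $t$, with the term of degree $t$ discarded. The error has rank at most $1$, and it vanishes when $t=0$ in $\F$.

Hence $\lambda_\F(G)=3$ for every field. Over a finite field, rate $3$ is attained exactly at the block lengths divisible by the characteristic. In characteristic zero it is never attained.
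\end{example}

\section{Code construction for groupcast index coding problems}
\label{sec3}

\subsection{Converting a groupcast ICP into an undirected ICP}

\begin{theorem}
\label{thmmain}
Let $\cH$ be a groupcast problem with $K$ messages and $m$ receivers. For each $\ell\in[1:K]$, one can construct in polynomial time an undirected side-information graph $G_\ell$ with $O(\ell Km)$ vertices such that the following hold for every field $\F$.
\begin{enumerate}
\item For every block length $t$,
\[
N_{\F,t}(\cH)\leq\ell t\iff N_{\F,t}(G_\ell)=3t .
\]
\item $\lambda_\F(\cH)\leq\ell$ if and only if $\lambda_\F(G_\ell)=3$.
\item The disjoint union $G$ of $G_1,\ldots,G_K$ satisfies
\[
\mr_\F(G)=\mr_\F(\cH)+3K-1 .
\]
\end{enumerate}
The codes in part 1, and optimal codes in part 3, can be converted into one another with polynomially many field operations.
\end{theorem}
\begin{proof}
We write \eqref{code} as a system $\cS_\ell$. Take symbols $u_{rh}$ and $v_{hk}$ for every receiver $r$, every message $k$ and every $h\in[1:\ell]$. For each pair $(r,k)$ with $k\notin\cK_r$, add the equations
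\[
\sigma_h=\sigma_{h-1}+u_{rh}v_{hk},\qquad h\in[1:\ell].
\]
Here $\sigma_0$ is the symbol $0$, and $\sigma_1,\ldots,\sigma_{\ell-1}$ are new symbols belonging to this pair. The symbol $\sigma_\ell$ is $1$ if $k=w(r)$, and $0$ otherwise. Together with the trivial equations, this gives $O(\ell Km)$ equations. Let $G_\ell=G_{\cS_\ell}$.

Put $\eta=\max\{0,N_{\F,t}(\cH)-\ell t\}$. We claim that
\begin{equation}
\label{eqdef}
\df_{\F,t}(\cS_\ell)\leq\eta\leq\ell Km\,\df_{\F,t}(\cS_\ell).
\end{equation}

For the first inequality, take a code for $\cH$ of length $\ell t+\eta$, padding with zeros if necessary. Assign to $u_{r1},\ldots,u_{r\ell}$ the first $\ell$ square blocks of $U_r$, and to $v_{1k},\ldots,v_{\ell k}$ those of $V_k$. Assign the partial sums to $\sigma_1,\ldots,\sigma_{\ell-1}$. Only the last equation of each pair can fail. Its error comes from the $\eta$ unused coordinates, so it has rank at most $\eta$.

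For the second inequality, assemble matrices $U_r$ and $V_k$ from the blocks of an assignment. Each matrix $D_{rk}$ of Lemma \ref{lemrepair} is, up to sign, the sum of the errors of $\ell$ equations. There are at most $Km$ pairs, so that lemma proves \eqref{eqdef}.

By \eqref{eqdef} and Theorem \ref{thmsys}, the nonnegative numbers $\eta$ and $N_{\F,t}(G_\ell)-3t$ bound each other up to factors independent of $\F$ and $t$. One vanishes exactly when the other does, which is part 1. Dividing by $t$ and taking infima gives part 2.

Let $\mu=\mr_\F(\cH)$, so that $1\leq\mu\leq K$. By part 1 and Lemma \ref{lemcliques}, $\mr_\F(G_\ell)$ is $4$ for $\ell<\mu$ and $3$ for $\ell\geq\mu$. For a scalar code on $G$, the matrix with entries $U_uV_v$ is block diagonal, so the minrank is additive over the parts. The sum is $3K+\mu-1$, which is part 3.

The conversions in Lemma \ref{lemcomplete} and Theorem \ref{thmsys} use only matrix arithmetic and Gaussian elimination. From an optimal scalar code for $\cH$, we obtain one for $G$ by using Lemma \ref{lemcomplete} for $\ell\geq\mu$ and the four cliques for $\ell<\mu$. From an optimal scalar code for $G$, we take the first diagonal block of rank $3$, which belongs to $G_\mu$. Factoring this block and converting it gives a code of length $\mu$ for $\cH$.
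\end{proof}

\begin{note}
Rational target rates are also covered. Split each message into $b$ parts, and each receiver into $b$ receivers who want one part each. A code of block length $t$ for the new problem is a code of block length $bt$ for $\cH$. Theorem \ref{thmmain} for the new problem therefore treats the rate $\ell/b$.
\end{note}

\begin{note}
A scalar code whose matrices $U_r,V_k$ satisfy \eqref{code} over the integers works over every field. Such codes are preserved in both directions in part 1. Lemma \ref{lemcomplete} uses no division. Conversely, apply the proof of Theorem \ref{thmsys} over $\mathbb{Q}$ with $t=1$ and $s=0$. One of $\pi,\pi'$ equals $E_1$, and by transposing we may assume it is $\pi$. The integers $U_{E_1}\varphi(a)V_{E_1}$ then solve the system.
\end{note}

\begin{example}
\label{expairs}
Let $\cH_K$ be the following problem, taken from Alon \textit{et al.} \cite{AHLSW}. For each ordered pair $k\neq k'$, one receiver wants $x_k$ and knows all the messages except $x_k$ and $x_{k'}$. A scalar code is valid exactly when the vectors $V_k$ are pairwise linearly independent. Hence the minrank over $\F_q$ is the least $N$ with $(q^N-1)/(q-1)\geq K$. For $K\geq2$, it equals $2$ whenever $q\geq K-1$.

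The receivers of any one message have no side-information in common. So \cite[Theorem 4]{VR} produces a graph without edges, whose minrank is $K$. The graph $G$ of Theorem \ref{thmmain} retains the correct value for every $q$.
\end{example}

\begin{lemma}
\label{lemsharp}
In part 1 of Theorem \ref{thmmain}, the rate $3$ cannot be replaced by $1$ or $2$. In part 3, the offset cannot be replaced by $0$, even if directed graphs of any size are allowed.
\end{lemma}
\begin{proof}
The problem $\cH_4$ has a scalar code of length $2$ over $\F_3$, but not over $\F_2$. An undirected graph has minrank $1$ exactly when it has no conflicts. In a scalar code of length $2$, conflicting vertices satisfy $P_u=I-P_v$. An odd cycle of conflicts would give $P_v=I-P_v$, and hence $P_v=0$. If there is no such cycle, two cliques cover the graph. Thus having minrank $1$, or minrank $2$, does not depend on the field. This proves the first claim.

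The problem $\cH_{16}$ has minrank $2$ over $\F_{16}$ and minrank $5$ over $\F_2$. We show that a directed graph of minrank $2$ over $\F_{16}$ has minrank at most $4$ over $\F_2$. Take a code of length $2$ over $\F_{16}$. Let $L_v$ be the line spanned by $V_v$, and let $L'_v=\ker U_v$. Then $L_v\neq L'_v$. If the receiver of $u$ does not know $v\neq u$, then $L_v=L'_u$.

Choose an injection $\iota$ from the $17$ lines of $\F_{16}^2$ into the $35$ two-dimensional subspaces of $\F_2^4$. Pick a vector $\tilde V_v\in\iota(L_v)\setminus\iota(L'_v)$. Pick a functional $\tilde U_v$ that vanishes on $\iota(L'_v)$ and takes the value $1$ at $\tilde V_v$. These satisfy \eqref{code} over $\F_2$.
\end{proof}

\subsection{Converting a groupcast ICP into a small directed ICP}
If directed edges are allowed, a much smaller graph suffices, and the exact formula extends beyond scalar codes. The step below is an index coding form of the butterfly gadget of \cite{DZ}. We show that it shifts the optimal rate by exactly one, so that no target rate has to be fixed in advance.

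\medskip
\noindent{\bf Construction B}

\noindent{\it Step 1:} Choose two receivers who want the same message $x$. Call their side-information sets $\cK_1$ and $\cK_2$.

\noindent{\it Step 2:} Add two messages $y,z$, and replace the two receivers by three. The first wants $y$ and knows $z$ and the messages in $\cK_1$. The second wants $z$ and knows $y$ and the messages in $\cK_2$. The third wants $x$ and knows only $y$ and $z$. All other receivers are unchanged.

\noindent{\it Step 3:} Repeat until each message has one receiver. Let $D$ be the resulting side-information graph.

\begin{theorem}
\label{thmdir}
The graph $D$ has $2m-K$ vertices and $\sum_r|\cK_r|+4(m-K)$ edges. For every $\F$ and $t$,
\begin{align*}
N_{\F,t}(D)&=N_{\F,t}(\cH)+(m-K)t,\\
\beta(D)&=\beta(\cH)+m-K .
\end{align*}
\end{theorem}
\begin{proof}
Each round adds two messages, one receiver and four items of side-information. So there are $m-K$ rounds, and the counts follow. It suffices to show that one round, from $\cH$ to $\cH'$, adds exactly one to the rate.

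Given a code for $\cH$, append the transmission $x+y+z$. For a nonlinear code, regard the alphabet as a cyclic group. The first two new receivers decode $x$ as before, and then obtain their own messages. The third subtracts $y+z$. This proves the upper bounds.

Conversely, take a linear code of length $N'$ for $\cH'$. Let $W'$ be the span of the transmitted linear forms. Project $W'$ onto the coordinates of $(y,z)$. Call the image $\Pi$ and the kernel $W$. The unchanged receivers do not know $y$ or $z$, so the forms they use for decoding lie in $W$.

For $i=1,2$, let $\Pi_i$ be the projection of those forms in $W'$ that involve only $y$, $z$ and the messages in $\cK_i$. Since the first two new receivers can decode, $\dim\Pi_i\geq t$. Write $\dim\Pi=t+\delta$, with $\delta\geq0$. Then $\dim W\leq N'-t-\delta$.

The third receiver can decode, so there is a linear map $\theta:\F^t\to\Pi$ such that $\xi x+\theta(\xi)\in W'$ for every row vector $\xi$. The subspace $Z_i=\theta^{-1}(\Pi_i)$ has codimension at most $\delta$. For $\xi\in Z_i$, we can cancel $\theta(\xi)$ by one of the forms that define $\Pi_i$. Hence $W$ contains $\xi x$ plus a form in the messages of $\cK_i$.

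No vector space is the union of two proper subspaces. We can therefore repeatedly choose a vector outside those of $Z_1,Z_2$ that are still proper, and adjoin it to both. After at most $\delta$ choices, both equal $\F^t$. Broadcast a basis of $W$, together with $\xi x$ for each chosen vector $\xi$. Both original receivers now recover all of $x$, and the length is at most $N'-t$.

The inequality $\beta(\cH)\leq\beta(\cH')-1$ is Lemma \ref{lemnonlin} in the Appendix.
\end{proof}

\begin{example}
The problem $\cH_3$ has six receivers, and $\{x_1-x_2,\,x_2-x_3\}$ is an optimal code over every field. Construction B gives a graph on nine vertices with minrank $5$. An optimal code for it consists of these two symbols and the three symbols $x_k+y_k+z_k$.
\end{example}

\subsection{Consequences for critical edges and linear rates}
Construction I of \cite{VR} contracts each clique of a clique partition to a vertex. In the reduced graph, a clique can have an edge to another only if all the edges from the first to the second are present. Vaddi and Rajan ask for a necessary and sufficient condition under which the minrank is unchanged. They also give sufficient conditions for edges to be minrank-non-critical. The next result shows what exact conditions would have to decide.

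\begin{corollary}
\label{corcrit}
Let $\cS$ be a system, and let $G_\cS^+$ be $G_\cS$ with the edge $\{Q,R_{12}(1)\}$ added. Over any field $\F$, the following are equivalent.
\begin{enumerate}
\item The system $\cS$ has no scalar solution in $\F$.
\item Contracting the four cliques of $G_\cS$ from Lemma \ref{lemcliques} preserves the minrank.
\item Deleting the added undirected edge from $G_\cS^+$ increases the minrank.
\end{enumerate}
\end{corollary}
\begin{proof}
The vertices $E_1,E_2,E_3$ conflict pairwise, and $Q$ conflicts with $R_{12}(1)$, $C'_{12}(1)$ and $E_3'$. Hence there is a conflict between every two of the four cliques. The reduced graph has no edges, and its minrank is $4$. The graph $G^+_\cS$ contains a frame and is covered by three cliques, so its minrank is $3$. By Theorem \ref{thmsys} and Lemma \ref{lemcliques}, each statement says that $\mr_\F(G_\cS)=4$.
\end{proof}

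We use two results from group theory. Slobodskoi \cite{Slo} proved that no algorithm decides, for a finite presentation and a word, whether the word is trivial in every finite quotient. Kharlampovich \cite{Kha} constructed a finitely presented solvable group whose word problem is undecidable. K\"uhne and Yashfe \cite{KY1,KY2} used these results to prove undecidability for matroids. Theorem \ref{thmsys} carries their approach over to undirected graphs at rate $3$.

\begin{corollary}
\label{corund}
Fix a field $\F$. It is undecidable whether a given undirected graph $G$ satisfies $\lambda_\F(G)=3$. If $\F$ is finite, it is also undecidable whether $N_{\F,t}(G)=3t$ for some $t$.
\end{corollary}
\begin{proof}
Take a finite presentation and a word $\omega$. Introduce unknowns for the generators and their inverses, and six more unknowns $a_h,b_h$. Require each generator and its inverse to have product $1$ in both orders, and each relator to equal $1$. Also require
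\begin{equation}
\label{eqword}
\sum_{h=1}^3a_h(\omega-1)b_h=1 .
\end{equation}
Let $\cS$ be the corresponding system. For $t\times t$ matrices, \eqref{eqword} can be solved for the $a_h,b_h$ exactly when $\rk(\omega-I)\geq t/3$. If $\omega$ is a permutation matrix that moves $t'$ points, then $\rk(\omega-I)\geq t'/2$.

Suppose that $\F$ is finite. A solution generates a finite group in which $\omega\neq1$. Conversely, the regular representation of a finite quotient with $\omega\neq1$ gives a solution. The second claim now follows from Theorem \ref{thmsys} and \cite{Slo}.

For the first claim, use Kharlampovich's group. If $\omega=1$ in this group, then $\omega$ is freely equal to a product of conjugates of relators and their inverses. An assignment of defect $\delta$ therefore has $\rk(\omega-I)=O(\delta)$, with a constant independent of $t$. Equation \eqref{eqword} gives $t=O(\delta)$. Hence $\lambda_\F(G_\cS)>3$ by Theorem \ref{thmsys}.

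Now let $\omega\neq1$. An infinite solvable group is amenable, so it has F\o lner sets of sizes $t\to\infty$. On each such set, extend the partial left multiplication by each generator to a permutation. Every fixed word then acts as left multiplication on all but $o(t)$ points. So each relator moves $o(t)$ points, while $\omega$ moves $t-o(t)$ points. The permutation matrices give assignments of defect $o(t)$. Hence $\lambda_\F(G_\cS)=3$.
\end{proof}

\section{Conclusion and discussions}
\label{sec4}
We have shown that linear groupcast index coding is equivalent to linear index coding at rate $3$ on undirected graphs. The conversion is the same for all fields and block lengths, and it preserves the minrank up to an explicit offset. A smaller directed conversion preserves the optimal vector linear length and the broadcast rate up to an explicit offset. These conversions lose nothing, but they do not make optimal codes easy to find.

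Two questions remain open. The first is whether an undirected graph can preserve the optimal linear rate up to a fixed offset at all block lengths, as the directed graph of Theorem \ref{thmdir} does. The second is whether undirected graphs are also universal for nonlinear codes. Our proof relies on transposing a code, and we have no nonlinear substitute for this step.

\appendix[The Directed Conversion for Nonlinear Codes]
We use two standard facts about typical sequences \cite[Chapters 2 and 3]{EGK}. Let $X,Y$ be finite random variables and let $\varepsilon>0$. Take logarithms to the base $q$, and take the typicality parameter small enough.
\begin{itemize}
\item For large $n$, there is a list of at most $q^{n(I(X;Y)+\varepsilon)}$ sequences such that an i.i.d.\ sequence $X^n$ is jointly typical with a member of the list, with probability tending to $1$.
\item At most $q^{n(H(X|Y)+\varepsilon)}$ values of $X^n$ are jointly typical with a given value of $Y^n$.
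\end{itemize}
In jointly typical sequences, every pair of corresponding letters has positive probability.

\begin{lemma}
\label{lemnonlin}
If $\cH'$ is obtained from $\cH$ by one round of Construction B, then $\beta(\cH)\leq\beta(\cH')-1$.
\end{lemma}
\begin{proof}
Take a code for $\cH'$ with $M$ codewords and alphabet $\mathbb{Z}_q$. Let all messages be uniform and independent. Write $X$ for the tuple of messages of $\cH$, and $Y$ for the codeword. Put $\gamma=H(Y|X)$. Since $Y$ is a function of $(X,y,z)$,
\[
I(X;Y)\leq\log_qM-\gamma,\qquad H(y,z\,|\,X,Y)=2-\gamma .
\]
For $i=1,2$, one of $y,z$ is determined by the other together with $Y$ and $X_{\cK_i}$. Also, $x$ is determined by $(Y,y,z)$. Therefore
\begin{align*}
H(x\,|\,Y,X_{\cK_i})&=H(y,z\,|\,Y,X_{\cK_i})-H(y,z\,|\,Y,X_{\cK_i},x)\\
&\leq1-(2-\gamma)=\gamma-1 .
\end{align*}

Now encode $n$ copies of $\cH$. Send the index of a listed sequence that is jointly typical with $X^n$. The unchanged receivers decode letter by letter from this sequence, because their decoders do not use $y$ or $z$. Each of the two replaced receivers has at most $q^{n(\gamma-1+\varepsilon)}$ jointly typical candidates for $x^n$. Send also a random hash of $x^n$ with $\lceil n(\gamma-1+2\varepsilon)\rceil$ symbols. With probability tending to $1$, it identifies the correct candidate for both receivers.

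For large $n$, we can thus fix the hash so that all receivers decode correctly on a set $\mathcal{G}$ containing at least half of $\mathbb{Z}_q^{nK}$. We remove the remaining errors by a translation argument, as in Langberg and Effros \cite{LE}. A union bound over random translations shows that $O(n)$ translates of $\mathcal{G}$ cover $\mathbb{Z}_q^{nK}$. The transmitter names a translation that moves $X^n$ into $\mathcal{G}$, and encodes the translated messages. Each receiver translates its side-information, decodes, and translates back. Naming the translation costs $O(\log n)$ symbols.

The resulting code makes no errors, and its rate is at most
\[
(\log_qM-\gamma)+(\gamma-1)+3\varepsilon+o(1).
\]
Let $n\to\infty$ and $\varepsilon\to0$, and take the infimum over codes for $\cH'$.
\end{proof}

\end{document}
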